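# The Exact Speedup of Federated Policy Evaluation over Finite-Rate Erasure Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated temporal difference (TD) learning retains a speedup proportional to the number of agents when updates are quantized and packets are dropped. How much of the ideal speedup the channel must take away has remained open. We determine, up to a factor $1\pm\epsilon$, the smallest mean-square error that any interactive protocol can attain under Markovian sampling. The answer follows one rule. Each transition divides among the principal directions of the problem all the bits that its link can deliver *from that moment on*, and it counts as $1-4^{-r}$ of a sample in a direction that receives $r$ bits. For $N$ agents, $T$ steps, $d$ equally important directions, and $B$-bit packets that arrive with probability $p$, the optimal speedup is
$$N\left(1-\frac{1-e^{-x}}{x}\right),\qquad x=\frac{pBT\ln4}{d}.$$
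Our bounds are non-asymptotic and also cover noisy and non-stationary links. For long trajectories, the converse holds locally around every non-degenerate Markov reward process.

## 1 Introduction

How much faster can $N$ agents evaluate a policy than one agent, if they report to a server over lossy links of limited rate? With ideal links, federated TD learning is $N$ times faster, even under Markovian sampling [2]. Dal Fabbro, Mitra and Pappas [1] introduced the version of the problem with finite-rate erasure channels. Their algorithm, `QFedTD`, has mean-square error $\tilde O\big((\zeta'/p)\,\tau/(NT)\big)$, where $\tau$ is the mixing time and $\zeta'$ measures the distortion of an unbiased quantizer. With $B\le d$ bits per packet, $\zeta'$ is at least of order $d/B$ [17]. The guaranteed speedup is therefore smaller than $N$ by a factor of order $d/(pB)$, however long the agents run.

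Other work suggests that this loss is not fundamental. Mitra, Pappas and Hassani [3] use error feedback to move the effect of compression into higher-order terms, over links without erasures. For one agent with i.i.d. samples, Maity and Mitra [4] obtain the rate $\tilde O(1/T)$ with $\tilde O(d)$ bits in total. These are upper bounds. The lower bound of Salgia and Chi [5] concerns a particular class of Q-learning algorithms. Bounds for general protocols in distributed estimation [6, 7] hold up to constants, and assume that the data are available before communication starts.

In the model of [1], sampling and communication run on the same clock. An early packet cannot describe later transitions, and a late transition has few packets left to describe it. We show that this constraint leads to an exact formula for the speedup.

**Contributions.** We define a convex program $\mathcal V$ in terms of the efficient covariance of the policy evaluation problem and the remaining capacity of each link. We then prove three things.

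1. A protocol that does not know the Markov reward process (MRP) attains mean-square error $(1+\epsilon)\mathcal V$.
2. No protocol attains $(1-\epsilon)\mathcal V$ throughout a small neighborhood of the MRP, even with unlimited memory and feedback. This holds around every non-degenerate MRP for long trajectories. For trajectories of any length, it holds around some MRP with any prescribed covariance spectrum.
3. The same formula governs noisy, heterogeneous and time-varying links, which were left open in [1, Remark 1].

Several of our tools are borrowed. The factor $1-4^{-r}$ appears in the Gaussian CEO problem [8]. The entropy-power recursion in our converse comes from rate-limited control [9, 10]. The closest information-theoretic results are those of Khina et al. [11], on tracking over one packet-drop link, and Kostina and Hassibi [12], on tracking with several encoders. Both concern Gauss–Markov sources with known statistics. We also use the Fisher-information method of [7], least favorable perturbations of Markov chains [13, 14], Le Cam's one-step estimator, error feedback [15], and channel simulation by rejection sampling [16]. What is new is the exact risk of learning an unknown, non-Gaussian Markov model in real time, together with a protocol that attains it.

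## 2 System Model and Problem Formulation

**Policy Evaluation with Linear Function Approximation.** A fixed policy induces an MRP with finite state space, transition matrix $P$, reward $|\mathcal R(s)|\le1$ and discount $\gamma\in(0,1)$. The features $\phi(s)\in\mathbb R^d$ satisfy $\|\phi(s)\|^2\le d$, which is the normalization of [1] after rescaling. The agents follow independent trajectories from fixed initial states. At step $k=0,\dots,T-1$, agent $i$ observes the transition $o_{i,k}=(s_{i,k},s_{i,k+1})$ and its reward.

For $o=(s,s')$, the TD direction is
$$g(\theta,o)=\mathcal R(s)\phi(s)-A(o)\theta,\qquad A(o)=\phi(s)\big(\phi(s)-\gamma\phi(s')\big)^\top .$$
Let $\pi$ be the stationary distribution, and let $A$ and $\bar g(\theta)$ be the stationary means of $A(o)$ and $g(\theta,o)$. The target is the TD fixed point $\theta^*$, so that $\bar g(\theta)=A(\theta^*-\theta)$. Define
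$$\Gamma=\lim_{L\to\infty}\frac1L\operatorname{Cov}\Big(\sum_{k<L}g(\theta^*,o_k)\Big),\qquad \Lambda=A^{-1}\Gamma A^{-\top}.$$
With $n$ samples and no channel, the optimal mean-square error is asymptotically $\operatorname{tr}\Lambda/n$ [13, 14].

**Communication Model.** After observing $o_{i,k}$, agent $i$ uses its uplink once. This use is a known finite-alphabet channel with capacity $c_{i,k}$ bits, whose noise is independent of everything else. There are two main examples.

- In the Bernoulli model of [1], a $B$-bit packet arrives with probability $p$, and $c_{i,k}=pB$.
- For a fixed erasure pattern $b_{i,k}\in\{0,1\}$, we have $c_{i,k}=Bb_{i,k}$. By conditioning, this covers erasure processes that are independent of the trajectories.

As in [1], the downlink is unconstrained. A *protocol* may choose each channel input using the agent's trajectory so far, all earlier outputs of all links, and shared and private randomness. After step $T-1$, the server outputs $\hat\theta$. We call the array $c$ a *profile*, and write
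$$R_{i,k}=\sum_{l=k}^{T-1}c_{i,l}$$
for the capacity that remains when $o_{i,k}$ is observed.

**Objective and Challenges.** We seek the smallest possible value of $\mathbb E\|\hat\theta-\theta^*\|^2$. Quantizing each TD direction separately wastes bits, because the server needs only their sum. Error feedback tracks the sum, but a link needs about $d/(pB)$ steps to convey one vector. In the regime of interest, this delay is comparable to the entire run.

Our protocol, `StreamTD`, therefore separates describing the data from solving the Bellman equation. It computes a pilot $\theta_0$, streams the running sums of TD directions at $\theta_0$, and ends with one Newton step. The server divides what it receives by the fraction of each sum that has arrived. This removes the bias caused by the delay.

## 3 Main Result

**Assumption 1.** The chain is irreducible and aperiodic, and any two rows of $P^\tau$ are within total variation distance $1/2$. For some $\kappa\ge2$ and all unit vectors $e$,
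$$(1-\gamma)\mathbb E_\pi\langle e,\phi\rangle^2\ge\kappa^{-1},\qquad \mathbb E_\pi\langle e,\phi\rangle^4\le\kappa^2,\qquad \kappa^{-1}\le e^\top\Lambda e\le\kappa .$$

Every irreducible aperiodic MRP with linearly independent features and nonsingular $\Lambda$ satisfies this for some $\tau$ and $\kappa$.

**Definition 1 (Effective sample sizes).** An *allocation* is an array $r_{i,k,j}\ge0$ with $\sum_{j=1}^dr_{i,k,j}\le R_{i,k}$ for all $i,k$. It yields
$$n_j=\sum_{i,k}\big(1-4^{-r_{i,k,j}}\big)$$
effective samples in direction $j$. For positive weights $\lambda_1,\dots,\lambda_d$, set
$$\boxed{\ \mathcal V(\lambda)=\min_{\text{allocations}}\ \sum_{j=1}^d\frac{\lambda_j}{n_j},\qquad n_{\rm eff}=\sum_{i,k}\big(1-4^{-R_{i,k}/d}\big).\ }$$
We write $\mathcal V(\Lambda)$ when the weights are the eigenvalues of $\Lambda$.

**Definition 2.** A profile is *$(C,h)$-regular* if $Ch\ge1$ and
$$Ch/\kappa\le\sum_{k\in I}c_{i,k}\le Ch$$
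for every $i$ and every interval $I$ of $h$ steps. The links *support* the profile if, in any interval $I$ of at least $h$ steps, agent $i$ can convey $\lfloor\sum_{k\in I}c_{i,k}\rfloor$ bits, chosen at the start of $I$, with error probability at most $(NT)^{-3}$.

A fixed erasure pattern supports its own profile by retransmission. Throughout, $\epsilon\in(0,1/10)$ and $K$ is a sufficiently large universal constant.

**Theorem 1 (Achievability).** *Let Assumption 1 hold, and let the links support a $(C,h)$-regular profile. Put $\Xi=NTd(1+C)$ and $G=\kappa\tau\epsilon^{-1}\ln\Xi$. Suppose that*
$$T\ge G^Kh,\qquad n_{\rm eff}\ge G^K(d+T).\tag{1}$$

*(a) If $N\ge(dG)^K$, a protocol that knows the profile, $\kappa$ and $\tau$, but not the MRP, attains*
$$\mathbb E\|\hat\theta-\theta^*\|^2\le(1+\epsilon)\,\mathcal V(\Lambda).$$

*(b) The same bound holds without the extra condition on $N$ if the protocol is given approximations of $A$ and $\Gamma$ with operator-norm error at most $\epsilon\kappa^{-10}$.*

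*(c) With neither the extra condition nor the approximations, a protocol attains*
$$\mathbb E\|A(\hat\theta-\theta^*)\|^2\le(1+\epsilon)\operatorname{tr}\Gamma/n_{\rm eff}.$$
*On erasure links, it does so for every $(C,h)$-regular erasure pattern, without knowing the pattern in advance.*

**Theorem 2 (Converse).** *Let the links have arbitrary capacities $c_{i,k}$.*

*(a) Take any MRP satisfying Assumption 1, and put $H=d\kappa\tau/\epsilon$. Suppose that $T\ge H^K$ and $n_{\rm eff}\ge NT/H$. For every protocol, there is a transition matrix $P'$ with $|P'-P|\le n_{\rm eff}^{-1/3}P$ entrywise and*
$$\mathbb E_{P'}\|\hat\theta-\theta^*(P')\|^2\ge(1-\epsilon)\,\mathcal V(\Lambda).$$

*(b) For any positive weights $\lambda$, there are constants $\kappa,K'$, depending only on $\epsilon,\gamma,\min_j\lambda_j$ and $\max_j\lambda_j$, and a family of MRPs with the following properties. All members satisfy Assumption 1 with $\tau=1$. Their matrices $A,\Gamma$ are within $\epsilon\kappa^{-10}$ of those of one member, which has $\Lambda=\operatorname{diag}(\lambda)$. For all $N,T$ with $n_{\rm eff}\ge K'd$, every protocol has mean-square error at least $(1-\epsilon)\mathcal V(\lambda)$ on some member.*

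**Discussion.** Theorems 1(a) and 2(a) identify the local minimax risk of each MRP, including its constant. Mixing, discounting and the features enter this risk only through the spectrum of $\Lambda$. The channel enters only through the numbers $R_{i,k}$. Transitions do not compete for bits: each is described as accurately as if all the remaining capacity were its own.

Theorems 1(b) and 2(b) match even when $N$ and $T$ are both much smaller than $d$. For a fast link, this short-trajectory regime is where the channel matters. A converse for every MRP cannot hold there, since an agent in a small state space could simply transmit its state.

Theorem 1(c) matches a centralized learner with $n_{\rm eff}$ samples, so its speedup is $n_{\rm eff}/T$. Theorem 2(b) with equal weights shows that no larger speedup can be guaranteed. The second condition in (1) asks that the effective sample size exceed the dimension, and that the speedup exceed one, each by the factor $G^K$. We have not optimized $K$, and we do not determine the exact risk below these thresholds.

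**Corollary 1 (Bernoulli erasures).** *In the Bernoulli model, both theorems hold with $R_{i,k}=pB(T-k)$ and $C=pB$, when the first condition in (1) is replaced by $pT\ge G^K$. With $\eta(x)=1-(1-e^{-x})/x$,*
$$n_{\rm eff}=\big(1+O(1/T)\big)\,NT\,\eta\Big(\frac{pBT\ln4}{d}\Big),\tag{2}$$
*and*
$$\max\Big\{\frac{\operatorname{tr}\Lambda}{NT},\ \frac{(\operatorname{tr}\Lambda^{1/2})^2}{NpBT(T+1)\ln2}\Big\}\le\mathcal V(\Lambda)\le\frac{\operatorname{tr}\Lambda}{NT}+\frac{(\operatorname{tr}\Lambda^{1/2})^2}{NpBT^2\ln2}.\tag{3}$$

In the range covered by the theorems, a constant fraction of the ideal speedup is therefore attainable exactly when each agent delivers at least of order $(\operatorname{tr}\Lambda^{1/2})^2/\operatorname{tr}\Lambda\le d$ bits over the whole run. Below this threshold, the error scales as $1/(NT^2)$, so the time to a given accuracy improves only as $\sqrt N$. Far above it, $n_{\rm eff}\approx N\big(T-d/(pB\ln4)\big)$. The quantity $d/(pB)$, which multiplies the running time in [1], needs only to be added to it.

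**Remark 1.** A fixed discrete memoryless channel of capacity $C_0>0$ supports the constant profile $(1-\epsilon)C_0$ with $h=O(\ln NT)$, because error probabilities decay exponentially below capacity [23]. The implied constant depends on the channel and $\epsilon$. Thus (2) and (3) also describe noisy links, with $C_0$ in place of $pB$.

## 4 Proof of the Main Result

We prove the bounds with $O(\epsilon)$ in place of $\epsilon$, which suffices after rescaling $\epsilon$. We first record some basic facts. Assumption 1 and Cauchy–Schwarz give
$$\langle x,Ax\rangle\ge\|x\|^2/\kappa,\quad \|A\|\le2\kappa,\quad \|\theta^*\|\le\kappa^{3/2},\quad \kappa^{-3}I\preceq\Gamma\preceq4\kappa^3I.\tag{4}$$
For a random vector $X$, let $\|X\|_*^2=\sup_{\|e\|=1}\mathbb E\langle e,X\rangle^2$. Then $\mathbb E\|X\|^2\le d\|X\|_*^2$.

The covariance inequality for uniformly mixing sequences [18] gives, in stationarity and for $t\ge1$,
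$$|\operatorname{Cov}(f(o_0),f(o_t))|\le2\cdot2^{-\lfloor(t-1)/\tau\rfloor/2}\,\mathbb Ef^2.$$
Let $\hat A$ and $\hat g$ denote averages over a stationary *batch* of $L$ consecutive transitions. Summing the covariances and using the fourth-moment bound yields
$$\|(\hat A-A)x\|_*^2\le\frac{O(\tau\kappa^2)\|x\|^2}{L},\qquad \big\|L\operatorname{Cov}\hat g(\theta^*)-\Gamma\big\|\le\frac{O(\tau^2\kappa^5)}{L}.\tag{5}$$

Let $\mathcal N$ be the set of vectors that are coordinatewise at most the vector $(n_j)$ of some allocation. It is closed, and it is convex because $1-4^{-r}$ is concave. It contains $n_{\rm eff}\mathbf 1$.

**Lemma 1.** *There are nondecreasing functions $r_j(R)\ge0$, with $\sum_jr_j(R)=R$, such that $r_{i,k,j}=r_j(R_{i,k})$ attains $\mathcal V(\lambda)$. For equal weights, $r_j(R)=R/d$. If all $\lambda_j\in[1/\kappa,\kappa]$, then*
$$d/(\kappa n_{\rm eff})\le\mathcal V(\lambda)\le\kappa d/n_{\rm eff}.\tag{6}$$

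*Proof.* An optimal vector $n^*$ exists by compactness. By first-order optimality, it maximizes $\sum_j\omega_jn_j$ over $\mathcal N$, where $\omega_j=\lambda_j/(n_j^*)^2$. This problem separates over $(i,k)$. Its unique solution is $r_j(R)=\max\{0,\log_4(\omega_j/\nu)\}$, with $\nu$ chosen to make the sum equal to $R$. These functions are nondecreasing in $R$.

Concavity gives $\sum_jn_j\le d\,n_{\rm eff}$. Hence $\sum_j1/n_j\ge d/n_{\rm eff}$, with equality for the even split. This proves the remaining claims. ∎

**Outline of the proof.** Lemma 2 turns a short message into one use of a Gaussian channel. Lemma 3 uses such messages to solve linear systems in $A$. Lemma 4 analyzes the streaming stage and leads to Theorem 1. For the converse, Lemma 5 bounds what a real-time link can reveal about a Gaussian random walk, and Lemma 6 converts information bounds into risk bounds. We apply them to the score of a perturbed Markov chain.

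Until Theorem 1 is proved, $a\lesssim b$ means $a\le G^{O(1)}b$, with a universal exponent independent of $K$.

Let $q=\lceil K_0\epsilon^{-2}\ln\Xi\rceil$, for a large universal $K_0$. A *pulse* is specified by numbers $a_j\ge0$ with sum $(1-\epsilon)q$. Put $\beta_j=1-4^{-a_j}$. On input $x\in\mathbb R^d$, let $\sigma^2$ be $\sum_j\beta_jx_j^2/\sum_j\beta_j$, rounded up to a positive multiple of $\Xi^{-4}$. The ideal output is
$$\mathcal Q(x)_j=\beta_jx_j+\sigma\sqrt{\beta_j(1-\beta_j)}\,Z_j,\qquad Z\sim N(0,I),\tag{7}$$
where $Z$ is fresh noise.

**Lemma 2.** *If $\sigma^2\le\Xi^6$, a $q$-bit message lets the agent and server agree on a vector whose law is within total variation distance $\Xi^{-4}$ of (7).*

*Proof.* Sending $\sigma$ takes $O(\ln\Xi)$ bits. With $\tilde x=x/\sigma$, it remains to generate $Y_j=\sqrt{\beta_j}\tilde x_j+\sqrt{1-\beta_j}Z_j$, since $\mathcal Q(x)_j=\sigma\sqrt{\beta_j}Y_j$.

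Let $f$ be the density of $Y$ relative to $N(0,I)$. Using $\sum_j\beta_j\tilde x_j^2\le\sum_j\beta_j\le2q$, we have
$$\ln f(Y)\le(1-\epsilon)q\ln2+\tfrac12\sum_j\beta_j(1-Z_j^2)+\sum_j\sqrt{\beta_j(1-\beta_j)}\,\tilde x_jZ_j .$$
Set $t=5\ln\Xi$. By [21, Lemma 1], $\sum_j\beta_j(1-Z_j^2)$ exceeds $2(t\sum_j\beta_j^2)^{1/2}$ with probability at most $e^{-t}$. The last sum is Gaussian with variance at most $2q$. So, with probability at least $1-2e^{-t}$,
$$f(Y)\le M:=2^{(1-\epsilon)q}e^{4\sqrt{qt}}.$$

The agent scans $\lceil2tM\rceil$ shared standard Gaussian vectors, accepts each with probability $f\mathbf 1\{f\le M\}/M$, and sends the index of the first accepted vector. None is accepted with probability at most $e^{-t}$. An accepted vector has the law of $Y$ conditioned on $f\le M$. The total variation error is thus at most $3e^{-t}\le\Xi^{-4}$. The message has length $(1-\epsilon)q+O(\sqrt{q\ln\Xi}+\ln\Xi)\le q$. ∎

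Before each batch, an agent waits $t_0=\tau\lceil4\log_2\Xi\rceil$ steps. Its state is then within $\Xi^{-4}$ of stationarity, given the past. We first analyze the *ideal run*, in which batches are stationary and independent, pulses obey (7), and links never fail.

Divide time into $m=\lceil18\kappa/\epsilon^2\rceil$ frames of length $L=\lfloor T/m\rfloor$, and ignore the leftover steps. By regularity, an interval of $\ell\ge h$ steps carries between $C\ell/(2\kappa)$ and $2C\ell$ bits. In particular,
$$n_{\rm eff}\le NT\min\{1,3CT/d\}.\tag{8}$$

**Lemma 3.** *In the ideal run, half a frame suffices for either of the following tasks:*

*(i) computing $\theta_0$ with $\|\theta_0-\theta^*\|_*^2\lesssim1/n_{\rm eff}$;*

*(ii) given a random vector $y$ at the server with $\mathbb E\|y\|^2\lesssim1$, computing $x$ with*
$$\|x-A^{-1}y\|_*^2\lesssim\mathbb E\|y\|^2/n_{\rm eff}+\Xi^{-3}.$$

*Every pulse used has $\mathbb E\sigma^2\lesssim d$.*

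*Proof.* In case (i), let $x^*=\theta^*$ and $s=1$. In case (ii), let $x^*=A^{-1}y$ and $s=\mathbb E\|y\|^2$. Start at $x_0=0$ and run $\lceil32\kappa^4\ln\Xi\rceil$ rounds. Each round has three equal parts, for waiting, sampling and uploading. By (1), each part has length $\gtrsim T$, is longer than $h$ and $t_0$, and carries at least $q$ bits.

In round $t$, agent $i$ computes $z_i=\hat g_i(x_t)$ in case (i), or $z_i=y-\hat A_ix_t$ in case (ii). It sends independent pulses of $z_i$ with equal $a_j$, and hence a common value $\beta$ of the $\beta_j$. The server averages $\mathcal Q(z_i)/\beta$ over pulses and then over agents. It adds $\alpha=1/(4\kappa^3)$ times the result to $x_t$.

Write $\Delta_t=x_t-x^*$ and $\delta_t=\|\Delta_t\|_*^2$. Then
$$\Delta_{t+1}=(I-\alpha A)\Delta_t+\alpha\zeta_t,$$
where $\zeta_t$ is conditionally centered. By (4), $\|I-\alpha A\|^2\le1-1/(4\kappa^4)$. By (5),
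$$\|z_i+A\Delta_t\|_*^2\lesssim\frac{s+d\delta_t}{T},\qquad \mathbb E\|z_i\|^2\lesssim d\delta_t+\frac{d(s+d\delta_t)}{T}.$$
Since $(1-\beta)/\beta\le d/q$, an agent's averaged pulses add variance $\lesssim(\|z_i\|^2+\Xi^{-3})/(CT)$ in each direction. Conditional independence across agents and (8) give
$$\|\zeta_t\|_*^2\lesssim\frac{s+d\delta_t}{NT}\Big(1+\frac d{CT}\Big)+\frac{d\delta_t}{NCT}+\Xi^{-3}\lesssim\frac{s+(d+T)\delta_t}{n_{\rm eff}}+\Xi^{-3}.$$
By (1), it follows that
$$\delta_{t+1}\le\Big(1-\frac1{8\kappa^4}\Big)\delta_t+G^{O(1)}\Big(\frac s{n_{\rm eff}}+\Xi^{-3}\Big).$$
Iterating from $\delta_0\lesssim s$ proves both bounds. It also gives $\delta_t\lesssim1$ throughout, and hence $\mathbb E\sigma^2\lesssim d$. ∎

We can now specify `StreamTD`. Its inputs are a matrix $W$ with $\|W\|,\|W^{-1}\|\le\kappa$, and weights $\lambda_j\in[1/\kappa,\kappa]$.

1. **Pilot.** In the second half of frame 1, compute and broadcast $\theta_0$ using Lemma 3(i).

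2. **Streaming.** Each agent keeps vectors $e,D\in\mathbb R^d$, initially zero. In each frame $f=2,\dots,m-2$, it collects a batch of length $L'=L-t_0$. At the end of that frame it sets
$$X_f=\sqrt{L'}\,W\hat g(\theta_0),\qquad e\leftarrow e+X_f,\qquad D\leftarrow D+\mathbf 1.$$
In frames $3,\dots,m-1$, it sends as many complete pulses as the profile allows. Each pulse has input $x_j=e_j/\sqrt{D_j}$, and is followed by
$$e_j\leftarrow e_j-\sqrt{D_j}\,\mathcal Q(x)_j,\qquad D_j\leftarrow(1-\beta_j)D_j.$$
With $r_j$ from Lemma 1, the $l$-th pulse counted from the end uses
$$a_j=(1-\epsilon)^2\Big[r_j\Big(\frac{lq}{1-\epsilon}\Big)-r_j\Big(\frac{(l-1)q}{1-\epsilon}\Big)\Big].\tag{9}$$

3. **Debiasing.** Let $\hat S_{i,j}$ be the total that agent $i$ subtracted from $e_j$. The server knows it, since $D$ does not depend on the data. Let $w_{i,f,j}$ be the product of $1-\beta_j$ over that agent's pulses after $X_f$ was added. The server computes
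$$\hat\mu_j=\frac{\sum_i\hat S_{i,j}}{\sum_{i,f}(1-w_{i,f,j})},\qquad y=\frac{W^{-1}\hat\mu}{\sqrt{L'}}.$$

4. **Newton step.** In frame $m$, compute $x\approx A^{-1}y$ using Lemma 3(ii). Output $\hat\theta=\theta_0+x$, or output $0$ if this vector has norm greater than $\kappa^9$.

Let $\mathcal L(x)=\sum_j\lambda_j(WAx)_j^2$. For a vector $z$, write $[z]$ for its largest coordinate, or for its average coordinate if the weights are all equal. Put $v=[\operatorname{diag}(W\Gamma W^\top)]$.

**Lemma 4 (Key Technical Result).** *Under (1), `StreamTD` satisfies*
$$\mathbb E\,\mathcal L(\hat\theta-\theta^*)\le\big(v+O(\epsilon)(1+v)\big)\,\mathcal V(\lambda).$$

*Proof.* Steps 1–4 concern the ideal run.

*Step 1: the scales remain controlled.* Given $\theta_0$, the vectors $X_f$ are i.i.d. with mean $\mu=\sqrt{L'}\,W\bar g(\theta_0)$. Let $v_j=\mathbb E\operatorname{Var}(X_{f,j}\mid\theta_0)$. By (5), Lemma 3 and (1),
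$$v_j\le(1+\epsilon)(W\Gamma W^\top)_{jj}+\epsilon,\qquad \mathbb E\mu_j^2\lesssim T/n_{\rm eff}.$$

Fix an agent. Both updates preserve the identity $\mathbb E[e_j\mid\theta_0]=\mu_jD_j$. Put $z_j=\mathbb Ee_j^2/D_j$. A pulse has $\mathbb E\sigma^2\le[z]+\Xi^{-4}$. By (7), it replaces $z_j$ with
$$(1-\beta_j)z_j+\beta_j\mathbb E\sigma^2.$$
Adding a batch replaces $z_j$ with at most
$$\frac{D_jz_j+v_j}{D_j+1}+2\mathbb E\mu_j^2,$$
where $D_jz_j=0$ for the first batch. When the weights are equal, $\beta_j$ and $D_j$ do not depend on $j$, so these relations can be averaged over $j$.

There are at most $m$ batches and $2\Xi$ pulses. Induction and (1) therefore show that every pulse satisfies
$$\mathbb E\sigma^2\le v':=(1+\epsilon)v+2\epsilon.$$

*Step 2: an exact variance identity.* Drop the indices $i,j$, and number the pulses in time order. Let $D_l$ be the value of $D$ just before pulse $l$, and let $P_l=\prod_{l'>l}(1-\beta_{l'})$. Since $\hat S$ equals $\sum_fX_f$ minus the final $e$, unrolling the updates gives
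$$\hat S=\sum_f(1-w_f)X_f+\sum_l\sigma_l\sqrt{\beta_l(1-\beta_l)D_l}\,P_lZ_l.\tag{10}$$
Given $\theta_0$ and all the batches, the second sum is a centered martingale. Moreover,
$$(1-\beta_l)D_lP_l=\sum_{f\text{ before }l}w_f,\qquad \sum_{l\text{ after }f}\beta_lP_l=1-w_f.$$
Its second moment is therefore at most $v'\sum_fw_f(1-w_f)$. Restoring the index $j$, we obtain
$$\mathbb E[\hat S_j\mid\theta_0]=\mu_j\sum_f(1-w_{f,j}),$$
$$\mathbb E\operatorname{Var}(\hat S_j\mid\theta_0)\le\sum_f\Big(v_j(1-w_{f,j})^2+v'w_{f,j}(1-w_{f,j})\Big).$$

Now $(1-w)^2+w(1-w)=1-w$, and the agents are independent given $\theta_0$. With $n_j'=L'\sum_{i,f}(1-w_{i,f,j})$, it follows that
$$\sum_j\lambda_j\,\mathbb E\big(W(y-\bar g(\theta_0))\big)_j^2\le v'\sum_j\frac{\lambda_j}{n_j'}.\tag{11}$$

*Step 3: few effective samples are lost.* Take a step $k$ in a frame $f\le(1-\epsilon)m$. Then $R_{i,k}\ge\epsilon mCL/(2\kappa)\ge9CL/\epsilon$.

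The pulses that follow batch $f+1$ use all of this capacity except for frames $f$, $f+1$ and $m$, the leftover steps, and fewer than $q$ bits per frame. The loss is at most $8CL+mq\le9CL\le\epsilon R_{i,k}$. By (9) and concavity,
$$1-w_{i,f+1,j}\ge(1-\epsilon)^2\big(1-4^{-r_j(R_{i,k})}\big).$$
These steps $k$ form an initial segment of length at least $(1-3\epsilon)T$. The right side is nonincreasing in $k$, and $L'\ge(1-\epsilon)L$. Hence $n_j'\ge(1-6\epsilon)n_j^*$, where $n^*$ is optimal in Lemma 1. The right side of (11) is thus at most $v'\mathcal V(\lambda)/(1-6\epsilon)$.

*Step 4: the Newton step.* We have
$$A(\theta_0+x-\theta^*)=\big(y-\bar g(\theta_0)\big)+A\big(x-A^{-1}y\big).$$
By (6), (11) and Lemma 3(i), $\mathbb E\|y\|^2\lesssim d/n_{\rm eff}$. Lemma 3(ii) then gives
$$\mathbb E\mathcal L(x-A^{-1}y)\lesssim d\big(d/n_{\rm eff}^2+\Xi^{-3}\big).$$
By (1) and (6), this is at most $\epsilon^2\mathcal V(\lambda)$. Young's inequality proves the claimed bound for $\theta_0+x$. Replacing a vector of norm greater than $\kappa^9$ by $0$ only reduces the loss, because $\kappa^{-5}\|x\|^2\le\mathcal L(x)\le4\kappa^5\|x\|^2$ and $\|\theta^*\|\le\kappa^{3/2}$.

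*Step 5: the real run.* There are at most $2\Xi$ pulses, $\Xi$ batches and $NT$ upload intervals in total. Each ideal pulse has $\mathbb E\sigma^2\le\Xi^2$, so $\sigma^2>\Xi^6$ has probability at most $\Xi^{-4}$. Lemma 2 and a union bound couple the two runs except with probability $2(NT)^{-2}$. The loss is always $\lesssim1$. By (1) and (6), this event contributes at most $\epsilon\mathcal V(\lambda)$. ∎

**Proof of Theorem 1.** For (c), take $W=I$ and equal weights. Then $v=\operatorname{tr}\Gamma/d\ge\kappa^{-3}$, and Lemma 4 applies with $\epsilon\kappa^{-3}$ in place of $\epsilon$. All pulses now have the same parameters. On an erasure link, the agent can send pulses until the frame ends, and then undo those that were not completely delivered. This needs acknowledgments but no forecast.

For (b), let $\tilde A$ and the symmetric matrix $\tilde\Gamma$ be the approximations. Diagonalize $\tilde A^{-1}\tilde\Gamma\tilde A^{-\top}=O\operatorname{diag}(\tilde\lambda)O^\top$, and set
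$$W=\operatorname{diag}(\tilde\lambda)^{-1/2}O^\top\tilde A^{-1}.$$
By (4), $\|\tilde A^{-1}A-I\|\le\epsilon/100$, and $\tilde\Gamma$ lies between $(1\pm\epsilon/100)\Gamma$. Hence $v\le1+\epsilon/10$, and the sorted $\tilde\lambda_j$ are within factors $1\pm\epsilon/10$ of the eigenvalues of $\Lambda$. Also,
$$\mathcal L(x)=\|\tilde A^{-1}Ax\|^2\ge(1-\epsilon/10)\|x\|^2.$$
Apply Lemma 4 with weights $\tilde\lambda$, and with $\kappa^4$ in place of $\kappa$.

For (a), we learn the approximations in the unused first half of frame 1. To estimate the mean of a statistic bounded by $M$, each agent in a group of $\lfloor N/(2d^2)\rfloor$ sends a random sign whose mean is its statistic divided by $M$. Suppose $M$ and the inverse target accuracy are $(dG)^{O(1)}$. Hoeffding's inequality then gives failure probability at most $\Xi^{-5}$, for $K$ large.

Apply this first to the entries of $A(o)$ and $g(0,o)$. This gives $\tilde A$, and an estimate $\tilde\theta$ of $\theta^*$ that is accurate to any prescribed inverse power of $dG$. Apply it next to the entries of $L_0\hat g(\tilde\theta)\hat g(\tilde\theta)^\top$, for fresh batches of length $L_0=G^{O(1)}$. We have (5) and
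$$\|\hat g(\tilde\theta)-\hat g(\theta^*)\|\le2d\|\tilde\theta-\theta^*\|.$$
So we can choose first $L_0$, and then the accuracy of $\tilde\theta$, to put the mean of this matrix within $\epsilon\kappa^{-10}/2$ of $\Gamma$. Part (b) now applies conditionally on these estimates. Their failure events contribute negligibly, as in Step 5. ∎

We turn to the converse. Let $\Pi$ consist of all channel outputs and the shared randomness.

**Lemma 5.** *Fix a protocol and an agent $i$. Divide time into frames with starting times $k_f$ and lengths $L_f$. Suppose vectors $Z_f\sim N(0,L_fI)$ are constructed from this agent's data and auxiliary randomness, and each $Z_f$ is independent of the agent's data and vectors from earlier frames. Then there are $r_{f,j}\ge0$, with $\sum_jr_{f,j}\le R_{i,k_f}$, such that*
$$\mathbb E\Big[\mathbb E\Big[\sum_fZ_{f,j}\,\Big|\,\Pi\Big]^2\Big]\le\sum_fL_f\big(1-4^{-r_{f,j}}\big)\quad\text{for all }j.$$

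*Proof.* Let $U$ contain the shared randomness, together with the data, private randomness and link noise of all other agents. Let $Y_f$ be the outputs of link $i$ in frame $f$. Then $\Pi$ is a function of $(U,Y)$. By causality, $(U,Y_{<f},Z_{<f})$ is independent of $Z_{\ge f}$.

Let $V_j$ consist of $U$ and the first $j-1$ coordinates of all the $Z_f$. Measuring information in bits, put
$$a_{f,j}=I(Z_{\cdot,j};Y_f\mid V_j,Y_{<f}).$$
The chain rule and the definition of capacity give
$$\sum_ja_{f,j}=I(Z;Y_f\mid U,Y_{<f})\le\sum_{k\in\text{frame }f}c_{i,k}.$$
So $r_{f,j}=\sum_{f'\ge f}a_{f',j}$ satisfies the required constraint.

Fix $j$, and let $S_f=\sum_{f'\le f}Z_{f',j}$. Write $\mathsf N(X\mid V)=4^{\mathsf h(X\mid V)-\mathsf h(N(0,1))}$ for conditional entropy power, where $\mathsf h$ is differential entropy. Put $D_0=0$ and $D_f=\mathsf N(S_f\mid V_j,Y_{\le f})$.

The variable $Z_{f,j}$ is independent of $(S_{f-1},V_j,Y_{<f})$. Entropy power is superadditive for independent summands [22]. Apply this for each value of the conditioning variables, and average using the convexity of $x\mapsto\log(4^x+L_f)$. This gives
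$$\mathsf N(S_f\mid V_j,Y_{<f})\ge D_{f-1}+L_f.$$
Conditioning further on $Y_f$ lowers the entropy by at most $a_{f,j}$. Hence
$$D_f\ge4^{-a_{f,j}}(D_{f-1}+L_f).$$
The last $D_f$ is therefore at least $\sum_fL_f4^{-r_{f,j}}$. Entropy power is at most variance, so this also bounds $\mathbb E\operatorname{Var}(\sum_fZ_{f,j}\mid\Pi)$ from below. Subtracting from the total variance $\sum_fL_f$ proves the lemma. ∎

Now let the law of each agent's data depend smoothly on $u\in\mathbb R^d$, and let $S_i$ be agent $i$'s score. The score of $\Pi$ is $\sum_i\mathbb E[S_i\mid\Pi]$. Given the shared randomness and the data, the probability of any sequence of outputs is a product with one factor per agent. The agents' data are therefore independent given $\Pi$. Since the $S_i$ are also independent and centered, the cross terms vanish, and the Fisher information about $u_j$ is
$$J_j(u)=\sum_i\mathbb E_u\big[\mathbb E_u[S_{i,j}\mid\Pi]^2\big].\tag{12}$$

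**Lemma 6.** *Let $\rho^2=10/(\epsilon n_{\rm eff})$, and let $\vartheta:[-\rho,\rho]^d\to\mathbb R^d$ be smooth. Suppose that, throughout this cube,*
$$J(u)-\epsilon n_{\rm eff}\mathbf 1\in\mathcal N,\qquad \partial_j\vartheta_j(u)\ge(1-2\epsilon)\sqrt{\lambda_j}.$$
*Then every estimator based on $\Pi$ has $\sup_u\mathbb E_u\|\hat\vartheta-\vartheta(u)\|^2\ge(1-6\epsilon)\mathcal V(\lambda)$.*

*Proof.* Draw $u$ from the product of squared-cosine densities on the cube. Its Fisher information is at most $10/\rho^2=\epsilon n_{\rm eff}$ per coordinate. The van Trees inequality [19] gives
$$\mathbb E(\hat\vartheta_j-\vartheta_j)^2\ge\frac{(\mathbb E\,\partial_j\vartheta_j)^2}{\mathbb EJ_j+\epsilon n_{\rm eff}}.$$
The set $\mathcal N$ is closed and convex and contains $n_{\rm eff}\mathbf 1$. It therefore contains $(\mathbb EJ+\epsilon n_{\rm eff}\mathbf 1)/(1+2\epsilon)$. Summing over $j$ gives the lower bound $(1-2\epsilon)^2\mathcal V(\lambda)/(1+2\epsilon)$. ∎

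**Proof of Theorem 2(a).** In this proof, $\lesssim$ hides a universal power of $H$. Note that $n_{\rm eff}\ge T/H\ge H^{K-1}$.

*Step 1: the perturbation.* Define
$$F(s)=\sum_{t\ge0}\mathbb E[g(\theta^*,o_t)\mid s_0=s],\qquad \psi(s,s')=g(\theta^*,(s,s'))+F(s')-F(s).$$
Then $\|\psi\|\lesssim1$, $\mathbb E[\psi\mid s]=0$, and $\mathbb E\psi\psi^\top=\Gamma$. Write $\Lambda=O\operatorname{diag}(\lambda)O^\top$ and $\chi=\operatorname{diag}(\lambda)^{-1/2}O^\top A^{-1}\psi$, so that $\mathbb E\chi\chi^\top=I$. For $u$ in the cube of Lemma 6, set
$$P_u(s,s')=P(s,s')\big(1+\langle u,\chi(s,s')\rangle\big).$$
Since $\delta:=\max|\langle u,\chi\rangle|\lesssim n_{\rm eff}^{-1/2}$, this is a transition matrix in the stated neighborhood.

Corresponding rows of $P_u^\tau$ and $P^\tau$ differ by at most $\tau\delta\le1/8$ in total variation. Thus $P_u$ satisfies the mixing condition with $3\tau$, and $\|\pi_u-\pi\|_{\rm TV}\le2\tau\delta$. In particular, $\|A_u-A\|\lesssim\|u\|$.

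In stationarity under $P_u$, the term $F(s')-F(s)$ has mean zero. Hence
$$A_u\big(\theta^*(P_u)-\theta^*\big)=\mathbb E_u\psi=\sum_{s,s'}\pi_u(s)P(s,s')\,\psi\chi^\top u .$$
Replacing $A_u$ and $\pi_u$ by $A$ and $\pi$ gives
$$\big\|O^\top(\theta^*(P_u)-\theta^*)-\operatorname{diag}(\sqrt\lambda)\,u\big\|\lesssim\|u\|^2\lesssim1/n_{\rm eff}.\tag{13}$$

*Step 2: a causal Gaussian coupling.* An agent's score is the sum of $\chi/(1+\langle u,\chi\rangle)$ along its trajectory. Under $P_u$, the summands are martingale differences of norm $\lesssim1$. Their stationary covariance $I_u$ satisfies $\|I_u-I\|\lesssim\|u\|\lesssim T^{-1/2}$.

We use Zhai's theorem [20]: a sum of $n$ i.i.d. centered vectors in $\mathbb R^d$, each of norm at most $M$, is within quadratic Wasserstein distance $5\sqrt d\,M(1+\ln n)$ of the Gaussian with the same covariance.

Divide the run into $m=\lceil4H^2\rceil$ frames whose lengths are nonincreasing and differ by at most one. Consider the score of a frame of length $L$, given its initial state. Split the frame into $n=\lfloor L^{3/4}\rfloor$ equal pieces and fewer than $n$ leftover steps. We make four changes and bound the $L^2$ cost of each.

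- Delete the leftover steps and the first $3\tau\lceil3\log_2L\rceil$ steps of each piece. By orthogonality of martingale differences, this costs $\lesssim L^{3/8}\sqrt{\ln L}$.
- Replace the remaining batches by independent stationary ones. The coupling fails with probability at most $nL^{-3}$, so this costs $\lesssim1$.
- Replace their sum by a Gaussian, using Zhai's theorem. This costs $\lesssim L^{1/4}\ln L$.
- Change the covariance of that Gaussian to $LI$. This costs $\lesssim\sqrt L\|u\|+L^{1/4}\ln L$.

The frame score can therefore be coupled with $Z_f\sim N(0,LI)$ at $L^2$ distance $\lesssim T^{2/5}$. Draw $Z_f$ from this coupling, given the frame score and the initial state, using fresh randomness. Its law given the initial state is always $N(0,LI)$. By the Markov property, it is independent of the earlier frames, as Lemma 5 requires. Since $m\lesssim1$,
$$\Big\|S_i-\sum_fZ_f\Big\|_{L^2}\lesssim T^{2/5}.$$

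*Step 3: the information bound.* Conditional expectation contracts $L^2$. Lemma 5 thus gives
$$\mathbb E_u\big[\mathbb E_u[S_{i,j}\mid\Pi]^2\big]\le\sum_fL_f\big(1-4^{-r_{i,f,j}}\big)+H^{O(1)}T^{9/10}.$$
Assign $r_{i,f+1,\cdot}$ to every step of frame $f$, and assign zero to the last frame. This is an allocation, and it accounts for all terms of the sum except the first. By (12), its effective sample sizes satisfy
$$J_j(u)\le n_j+N\big(\lceil T/m\rceil+H^{O(1)}T^{9/10}\big)\le n_j+NT/H^2\le n_j+\epsilon n_{\rm eff}.$$
Apply Lemma 6 to $\vartheta(u)=\operatorname{diag}(\sqrt\lambda)u$ and $\hat\vartheta=O^\top(\hat\theta-\theta^*)$. By (6), the remainder in (13) is at most $\epsilon\sqrt{\mathcal V(\Lambda)}$. The triangle inequality in $L^2$ completes the proof. ∎

**Proof of Theorem 2(b).** Here implied constants depend only on $\epsilon,\gamma,\min_j\lambda_j$ and $\max_j\lambda_j$. Choose an odd step function $\varrho$ with finitely many values such that $\mathbb E\varrho(\xi)^2=1$ and $\mathbb E[\xi\varrho(\xi)]\ge1-\epsilon$ for $\xi\sim N(0,1)$.

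At each step, draw a fresh state $(y,x)$, where $y$ is a uniform sign and $x_j=\varrho(u_j+Z_j)$, with $Z\sim N(0,I)$. Put $D=\operatorname{diag}(\lambda)$ and
$$\phi(y,x)=\alpha yD^{-1/2}x,\qquad \mathcal R(y,x)=\alpha y.$$
The constant $\alpha\le1$ is chosen so that $\|\phi\|^2\le d$.

Let $\mu$ be the mean of $x$, and let $V$ be its diagonal covariance matrix. The entries $\mu_j$ and $V_{jj}$ are fixed smooth functions of $u_j$, equal to $0$ and $1$ at $u_j=0$. Since $\mathbb E\phi=0$ and successive states are independent,
$$A_u=\alpha^2D^{-1/2}(V+\mu\mu^\top)D^{-1/2},\qquad \theta^*(u)=D^{1/2}t,\qquad t=\frac{V^{-1}\mu}{1+\mu^\top V^{-1}\mu}.$$
Uniformly in $d$, for small $\|u\|$, we have $\|t\|=O(\|u\|)$, $\|A_u-A_0\|=O(\|u\|)$, and
$$\partial_j\theta_j^*(u)=\sqrt{\lambda_j}\,\big(\mathbb E[\xi\varrho(\xi)]+O(\|u\|)\big).$$

Moreover,
$$g(\theta^*,o)=\alpha^2D^{-1/2}x\,\big(1-\langle x,t\rangle+\gamma yy'\langle x',t\rangle\big).$$
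Unit linear forms in $x$ have bounded fourth moments. So the terms involving $t$ have $L^2$ norm $O(\|u\|)$ in every direction. The sequence is 1-dependent, and hence $\|\Gamma_u-\alpha^4D^{-1}\|=O(\|u\|)$. At $u=0$, this gives $\Lambda=D$.

For a small enough constant $\rho_0$, the family $\|u\|\le\rho_0$ therefore has the stated properties and satisfies the derivative condition of Lemma 6. It contains the cube of that lemma once $n_{\rm eff}\ge10d/(\epsilon\rho_0^2)$.

Finally, reveal the vectors $u+Z$ to the agents as they are drawn. This can only help the protocol. Each agent's score is now exactly the sum of its vectors $Z$. Lemma 5 with frames of length one, together with (12), gives $J(u)\in\mathcal N$. Lemma 6 completes the proof. ∎

**Proof of Corollary 1.** The erasure channel has capacity $pB$, so Theorem 2 applies directly. By retransmission and the Chernoff bound, the links support the profile $(1-\epsilon)pB$ with $h=\lceil6\ln(NT)/(p\epsilon^2)\rceil$. By concavity, scaling an allocation by $1-\epsilon$ retains at least that fraction of every $n_j$. Theorem 1 therefore applies after enlarging $K$.

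Equation (2) follows by comparing $\sum_{k=1}^T(1-4^{-pBk/d})$ with its integral. For the lower bound in (3), use $n_j\le NT$ and $\sum_jn_j\le NpBT(T+1)\ln2$, followed by Cauchy–Schwarz.

For the upper bound, split every $R_{i,k}$ in proportion to $\sqrt{\lambda_j}$. Then $n_j\ge NT\eta(x_j)$, where $x_j=pBT\sqrt{\lambda_j}\ln4/\operatorname{tr}\Lambda^{1/2}$. The inequality $e^{-x}\ge(2-x)/(2+x)$ gives $1/\eta(x)\le1+2/x$, and (3) follows. ∎

## 5 Numerical Illustration

The numbers below are evaluations of $n_{\rm eff}/(NT)$ for large $T$, not simulations. This ratio is the fraction of the ideal speedup that survives when all directions matter equally.

**Observation 1: The Cost of Real-Time Operation.** We compare a steady link with one that delivers the same bits after all the data have been collected.

| Bits per feature over the run | 0.25 | 1 | 2 | 8 | 72 |
|---|---|---|---|---|---|
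| Steady link | 0.155 | 0.459 | 0.662 | 0.910 | 0.990 |
| All bits at the end | 0.293 | 0.750 | 0.938 | 1.000 | 1.000 |

If all bits arrive at the end, the loss decays exponentially in the budget. On a steady link, it decays only inversely. Retaining 99% of the speedup takes about 3.3 bits per feature in the first case and about 72 in the second.

**Observation 2: The Timing of Erasures.** Fix a budget of one delivered bit per feature. If 90% of the bits arrive uniformly in the first half of the run and the rest uniformly in the second, the ratio is 0.28. With the halves exchanged, it is 0.58. The average erasure probability therefore does not determine the speedup.
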